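# Learning Nonparanormal Models through Underdetermined Linear Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver observes $m$ noisy linear combinations of $d$ dependent variables. Each variable is an unknown monotone transform of one coordinate of a Gaussian vector. Zhang, Abdi and Fekri estimated the transforms and the underlying graph when $m>d$, and left open whether the transforms can be estimated when $m<d$. We show that they can, up to a shift that is not identifiable, for bounded variables with bounded densities and a well-conditioned latent correlation matrix. Two estimators are analyzed: the Subtraction and Growth methods. The second needs only polylogarithmically many sensors. For $m=d^\gamma$, we prove that estimating all marginals to accuracy $\varepsilon$ takes $d^{\Theta(1/\varepsilon)}$ samples if $1/2<\gamma<1$, and $d^{\Theta(1/\varepsilon^2)}$ samples if $0<\gamma\le 1/2$. For every $\gamma>0$, a graph with bounded degree and edge weights bounded away from zero is recovered from polynomially many samples.

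## I. Introduction

In many sensing systems, the variables of interest reach the observer only after they have been mixed. Antennas receive superpositions of signals, and pooled assays report sums of concentrations. There are often far fewer sensors than variables, so individual samples cannot be reconstructed. One may still hope to learn their distribution.

This paper studies that question for the nonparanormal, or Gaussian copula, model. A vector $\mathbf x\in\mathbb R^d$ is nonparanormal if $(g_1(x_1),\dots,g_d(x_d))$ is Gaussian for some unknown increasing functions $g_j$. The conditional independence graph of $\mathbf x$ is the support of the precision matrix of this Gaussian vector.

Zhang, Abdi and Fekri [2] considered learning this model from samples of $H\mathbf x+\text{noise}$, where $H$ is a known $m\times d$ Gaussian matrix. Their estimator starts by reconstructing each sample by least squares, so it requires $m>d$. They state as an open problem whether the transforms can be estimated with a compressive system, $m<d$ [2, Sec. 4.2].

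Our starting point is the work of Tavassolipour et al. [1] on learning Gaussian graphical models over a multiple access channel. Their Signs method obtains a correlation from the probability that two signs agree, a probability that monotone transforms preserve. Their Uncoded method removes the channel from the moments of the received data, without decoding any sample. We combine the two ideas. The receiver removes the channel from moments of high order, and then computes sign probabilities although it never sees a sign.

When $m<d$, each variable is hidden under interference from the others. The interference is strong, has an unknown law, and depends on the variable. We show that, up to a small error, it multiplies the moment generating function by the exponential of a low-degree polynomial. There are two ways to remove this factor.

In the *Subtraction method*, the polynomial is a quadratic that can be measured. This works when $m$ is somewhat larger than $\sqrt d$. In the *Growth method*, the polynomial is inferred from the fact that the generating function of a bounded variable grows at most exponentially. This works with polylogarithmic $m$. For $m=d^\gamma$, each method is optimal in its own range, up to the constant in the exponent of the sample size.

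Section II reviews earlier work, and Section III gives the model. Section IV analyzes the interference. Section V presents the two methods and their guarantees. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

The nonparanormal graphical model was introduced by Liu et al. [3], and rank-based estimators were analyzed in [4]. These works observe $\mathbf x$ directly. Tavassolipour et al. [1] treat Gaussian data and an invertible channel. Zhang et al. [2] allow $m$ of order $d^{0.8}$ for Gaussian data, but need $m>d$ for nonparanormal data. We know of no earlier guarantee for unknown transforms with $m<d$.

Covariance sketching recovers second moments from compressed data. Dasarathy et al. [5] recover a covariance matrix with boundedly many entries per row using $m=O(\sqrt d\log d)$. Vayer et al. [6] study quadratic sketches for sparse precision matrices. The covariance of $m$ sensors has only $m(m+1)/2$ free entries, so it cannot determine $d$ parameters when $m\ll\sqrt d$.

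For *independent* variables, identification from a few linear forms is classical [7], [8]. In that theory, too, a characteristic function is determined up to the exponential of a polynomial. Bonhomme and Robin [9] give estimators for up to $m(m+1)/2$ independent factors. These arguments use the factorization of the joint characteristic function, which fails in a graphical model.

Several of our tools come from elsewhere. Deconvolution with unknown noise variance is studied in [10]. Analytic continuation for compactly supported signals is used in [11], [12]. Moment matching and Gauss quadrature are used for Gaussian mixtures in [13]. Lemma 1 is a cluster expansion, based on the forest formula [14], [15] and the usual induction for polymer models [16]. Lemma 5 is a quantitative form of an argument from Hadamard's factorization theorem.

## III. Problem Formulation

Let $\mathbf z\sim\mathcal N(0,Q)$ with $Q_{jj}=1$, and let $x_j=F_j^{-1}(\Phi(z_j))$, where $\Phi$ is the standard normal distribution function. Then $F_j$ is the distribution function of $x_j$, and the transform is $g_j=\Phi^{-1}\circ F_j$. The graph is the off-diagonal support of $\Theta=Q^{-1}$.

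**Assumption 1 (Bounded Marginals).** Each $x_j$ satisfies $\mathbb Ex_j=0$ and $|x_j|\le1$, and has a density bounded by a constant $L\ge1$.

**Assumption 2 (Covariance Control).** For a constant $\kappa\ge1$,
$$\max_j\sum_l|Q_{jl}|\le\kappa,\qquad Q\succeq\kappa^{-1}I.$$

Bounded support and bounded densities are also assumed in [2]. The row-sum bound appears in both [1] and [2]. We add the eigenvalue bound, and we do not use their incoherence condition.

### A. Channel Model

The receiver knows $H\in\mathbb R^{m\times d}$, where $m\le d$, and observes $n$ independent copies of
$$\mathbf y=H(\mathbf x+\mathbf b)+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,\sigma^2I_m).$$
The matrix $H$ is drawn once, with independent standard normal entries, and its columns are $\mathbf h_1,\dots,\mathbf h_d$. The matrix, the source and the noise are independent. The offset $\mathbf b$ and the noise level $\sigma\ge0$ are unknown.

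The offset lets the model cover variables in $[0,1]$ with unknown means, as in [2]. Since $H$ has a kernel when $m<d$, the offset is not identifiable. The targets are therefore the centered marginals $F_j$ and the matrix $Q$. Our estimators are invariant under changes of $\mathbf b$, so we set $\mathbf b=0$ in the proofs.

### B. Notation

Constants $C,c>0$ depend only on $\kappa$ and $L$, and may change between occurrences. Put
$$r=\Big\lceil\frac{4\log d}{\log m}\Big\rceil,\qquad w=\frac{(d+\sigma^2)\log d}{m}.$$
For $s\in\mathbb C^2$, let $|s|=\max(|s_1|,|s_2|)$ and $\Lambda(s)=\exp(|\operatorname{Re}s_1|+|\operatorname{Re}s_2|)$.

We write $[f]_k$ for the Taylor polynomial of $f$ at zero of total degree $k$. If $f$ is analytic and $|f|\le B$ on $|s|\le\rho$, then Cauchy's estimate on complex lines gives, for $0<t<1$,
$$|f(s)-[f]_k(s)|\le\frac{Bt^{k+1}}{1-t}\qquad\text{for }|s|\le t\rho. \tag{1}$$

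## IV. The Interference

### A. Small Complex Tilts

We first show that a small complex perturbation of every coordinate cannot make an expectation vanish, whatever the dimension. Let $\eta=1/(144\kappa^2)$.

**Lemma 1.** *If $f_1,\dots,f_d$ are measurable complex functions with $|f_j|\le3\eta$, then $\mathbb E\prod_j(1+f_j(z_j))\ne0$.*

*Proof.* Write $\mathbf z=\mathbf z'+(2\kappa)^{-1/2}\mathbf z''$, where $\mathbf z''$ is standard normal and $\mathbf z'\sim\mathcal N(0,Q-I/(2\kappa))$ is independent of it. Define
$$\phi_j(t)=1+\mathbb Ef_j\big(t+(2\kappa)^{-1/2}z_j''\big).$$
Differentiating the Gaussian kernel gives $|\phi_j^{(p)}|\le3\eta\sqrt{p!}\,(2\kappa)^{p/2}$ for $p\ge1$. For $V\subseteq\{1,\dots,d\}$, put $\Xi_V=\mathbb E\prod_{j\in V}\phi_j(z'_j)$. The expectation in the lemma is $\Xi_{\{1,\dots,d\}}$.

The Gaussian forest formula [14], [15] states that $\Xi_V$ is the sum, over all forests with vertex set $V$, of the product of the weights of their components. An isolated vertex $j$ has weight $\mathbb E\phi_j(z_j')$. A tree $\mathcal T$ with a nonempty edge set $E(\mathcal T)$ has weight
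$$W(\mathcal T)=\prod_{\{a,b\}\in E(\mathcal T)}Q_{ab}\int_{[0,1]^{E(\mathcal T)}}\mathbb E\prod_{a\in\mathcal T}\phi_a^{(\deg a)}(z_a^t)\,dt .$$
Here $\mathbf z^t$ is a centered Gaussian vector with the variances of $\mathbf z'$. Its $(a,b)$ covariance is $Q_{ab}$ times the smallest $t_e$ on the path from $a$ to $b$.

We bound the total weight of the trees that have $p\ge2$ vertices and contain a given vertex $j$. There are $(p-2)!/\prod_a(\delta_a-1)!$ trees on $\{1,\dots,p\}$ with degree sequence $(\delta_a)$, and at most $4^{p-1}$ degree sequences. Also, $\sqrt{\delta!}/(\delta-1)!\le\sqrt2$ for all $\delta\ge1$.

Place vertex $1$ at $j$. Summing $\prod|Q_{ab}|$ over the positions of the other vertices, leaves first, gives at most $\kappa^{p-1}$. Each tree is counted $(p-1)!$ times. Hence
$$\sum_{\mathcal T\ni j,\ |\mathcal T|=p}|W(\mathcal T)|\le(3\sqrt2\,\eta)^p(8\kappa^2)^{p-1}.$$

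We now prove by induction on $|V|$ that $|\Xi_V|\ge\frac12|\Xi_{V\setminus j}|>0$ for every $j\in V$, starting from $\Xi_\emptyset=1$. Separating the component of $j$ gives
$$\Xi_V=\mathbb E\phi_j(z_j')\,\Xi_{V\setminus j}+\sum_{\mathcal T\ni j,\ |\mathcal T|\ge2}W(\mathcal T)\,\Xi_{V\setminus\mathcal T}.$$
By the induction hypothesis, $|\Xi_{V\setminus\mathcal T}|\le2^{|\mathcal T|-1}|\Xi_{V\setminus j}|$. Therefore
$$\Big|\frac{\Xi_V}{\Xi_{V\setminus j}}-1\Big|\le3\eta+3\sqrt2\,\eta\sum_{p\ge2}(48\sqrt2\,\kappa^2\eta)^{p-1}<\frac12 .\qquad\blacksquare$$

By Lemma 1, $\psi(\zeta)=\log\mathbb Ee^{\zeta\cdot\mathbf x}$ is analytic on the complex polydisc $\|\zeta\|_\infty\le\eta$, with $\psi(0)=0$. Since $\mathbf x$ is centered, its expansion into homogeneous polynomials is $\psi=\sum_{p\ge2}\psi_p$.

**Lemma 2.** *Let $j\ne l$, $|f_1|\le1$, $|f_2|\le1$ and $\|\zeta\|_\infty\le\eta$. Then*
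$$\left|\frac{\mathbb E[f_1(x_j)f_2(x_l)e^{\zeta\cdot\mathbf x}]}{\mathbb Ee^{\zeta\cdot\mathbf x}}-\mathbb E[f_1(x_j)f_2(x_l)]\right|\le C\|\zeta\|_\infty. \tag{2}$$
*Moreover, for every $\zeta\in\mathbb C^d$ and every coordinate $a$,*
$$|\psi_p(\zeta)|\le Cd\,(\|\zeta\|_\infty/\eta)^p,\qquad|\partial_a\psi_p(\zeta)|\le C(\|\zeta\|_\infty/\eta)^{p-1}. \tag{3}$$

*Proof.* Denote the ratio in (2) by $R(\zeta)$, and consider the polynomial
$$t\mapsto\frac{\mathbb E[(1+tf_1(x_j))(1+tf_2(x_l))e^{\zeta\cdot\mathbf x}]}{\mathbb Ee^{\zeta\cdot\mathbf x}}.$$
It has degree at most two and constant term $1$, and its $t^2$ coefficient is $R(\zeta)$. Since $e^{2\eta}-1\le3\eta$, Lemma 1 shows that it has no root with $|t|\le\eta$. Thus $|R(\zeta)|\le\eta^{-2}$, and the Schwarz lemma on the line through $\zeta$ gives (2).

Taking $f_1(x)=x$ and $f_2=1$ gives $|\partial_a\psi|\le\eta^{-2}$ on the polydisc, and hence $|\psi|\le d/\eta$. Cauchy's estimate gives (3). $\blacksquare$

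### B. The Generating Function of Two Beams

The receiver points a beam at each variable:
$$\mathbf u_j=\mathbf h_j/\|\mathbf h_j\|_2,\qquad T_j=\mathbf u_j^T\mathbf y/\sqrt m .$$
It also forms a reference signal $T_0=y_1/\sqrt m$. Let $v=\operatorname{Var}(T_0\mid H)$.

The coefficient of $x_a$ in $T_j$ is $G_{ja}=\mathbf u_j^T\mathbf h_a/\sqrt m$. By Gaussian tail bounds, with probability at least $1-d^{-3}$,
$$|G_{ja}-\mathbf 1\{j=a\}|\le\mu\quad\text{and}\quad|H_{1a}|/\sqrt m\le\mu\quad\text{for all }j,a, \tag{4}$$
where $\mu=C\sqrt{\log d/m}$.

Until the end of Section V, $k$ is an integer larger than a sufficiently large constant, and
$$m\ge k^{10},\qquad m\ge\log^6d. \tag{5}$$
These conditions imply $2\mu k/\eta\le m^{-3/10}\le k^{-3}$.

For a pair $j\ne l$, write $T=(T_j,T_l)$, $U=[\mathbf u_j\ \mathbf u_l]$ and $M(s)=\mathbb Ee^{s_1x_j+s_2x_l}$. Expectations involving $T$ are conditional on $H$.

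**Lemma 3.**

*(a) If (4) holds, then for every pair there is a real polynomial $P$, with terms of degrees $2,\dots,r$ only, such that*
$$\mathbb Ee^{s\cdot T}=A(s)e^{P(s)},\qquad|A(s)-M(s)|\le Ck^{-3}\Lambda(s)\quad\text{for }|s|\le k. \tag{6}$$

*(b) If also $m\ge k^5\sqrt d\log d$, then with probability at least $1-2d^{-3}$ over $H$, both (4) and (6) hold, for every pair, with $P(s)=\frac v2\,s^TU^TUs$.*

*Proof.* (a) We have
$$s\cdot T=s_1'x_j+s_2'x_l+\zeta(s)\cdot\mathbf x+(Us)^T\boldsymbol\xi/\sqrt m .$$
Here $\zeta(s)_a=s_1G_{ja}+s_2G_{la}$ for $a\notin\{j,l\}$, and the other two entries of $\zeta(s)$ are zero. By (4), both $|s'-s|$ and $\|\zeta(s)\|_\infty$ are at most $2\mu k$. It follows that
$$\mathbb Ee^{s\cdot T}=\frac{\mathbb E[e^{s_1'x_j}e^{s_2'x_l}e^{\zeta(s)\cdot\mathbf x}]}{\mathbb Ee^{\zeta(s)\cdot\mathbf x}}\ \exp\Big(\psi(\zeta(s))+\frac{\sigma^2}{2m}s^TU^TUs\Big).$$
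By (2), the ratio is within $C\mu k\Lambda(s)$ of $M(s')$. Since the variables are bounded, $|M(s')-M(s)|\le C\mu k\Lambda(s)$ as well. Define
$$P(s)=\sum_{p=2}^r\psi_p(\zeta(s))+\frac{\sigma^2}{2m}s^TU^TUs .$$
By (3) and the definition of $r$, the rest of the exponent has modulus at most $Cd\,m^{-3(r+1)/10}\le Ck^{-3}$. Since $|M|\le\Lambda$, this proves (6).

(b) Now $\sqrt d\,\mu^2k^2\le Ck^{-3}$. It suffices to show that the polynomial from (a) is within $Ck^{-3}$ of $\frac v2s^TU^TUs$ on $|s|\le k$, because the difference can then be absorbed into $A$. By (3), its terms of degree at least four contribute at most $Cd\mu^4k^4\le Ck^{-6}$.

For degrees two and three, fix $s\in\{(1,0),(0,1),(1,1),(1,-1)\}$ and condition on $\mathbf h_j,\mathbf h_l$. The $d-2$ remaining entries of $\zeta(s)$ are independent $\mathcal N(0,\|Us\|_2^2/m)$ variables.

For a smooth function $f$ of a standard Gaussian vector and $q\ge2$, we have $\|f-\mathbb Ef\|_q\le C\sqrt q\,\big\|\|\nabla f\|_2\big\|_q$ [17]. Apply this with $q=\lceil\log d\rceil$ and the gradient bound in (3). By Markov's inequality, for each $p\in\{2,3\}$ and with probability at least $1-d^{-8}$, the value $\psi_p(\zeta(s))$ is within $C\sqrt d\,\mu^p$ of its conditional mean.

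For $p=3$ this mean is zero, by symmetry. For $p=2$ it equals
$$\frac{\|Us\|_2^2}{2m}\operatorname{tr}\operatorname{Cov}(\mathbf x)+O(1/m).$$
The same argument applies to $v=2\psi_2(H_{1\cdot}/\sqrt m)+\sigma^2/m$. It shows that $v$ is within $C\sqrt d\,\mu^2$ of $(\operatorname{tr}\operatorname{Cov}(\mathbf x)+\sigma^2)/m$.

The four chosen points determine any homogeneous polynomial of degree two or three in two variables. So the terms of these degrees in $P(s)-\frac v2s^TU^TUs$ are at most $C\sqrt d(\mu^2k^2+\mu^3k^3)\le Ck^{-3}$ on $|s|\le k$. A union bound over the pairs finishes the proof. $\blacksquare$

### C. Approximating the Cumulants

Let $K=[\log\mathbb Ee^{s\cdot T}]_k$. Let $\widehat K$ consist of the terms of degrees $2,\dots,k$ in the Taylor series of $\log\frac1n\sum_ie^{s\cdot T^{(i)}}$. Let $\hat v$ be the empirical variance of $T_0$. Neither $\widehat K$ nor $\hat v$ depends on $\mathbf b$.

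**Lemma 4.** *Suppose that (4) holds and $n\ge(kw)^{Ck}$. With probability at least $1-d^{-3}$, we have $|\hat v-v|\le k^{-5}$, and $|\widehat K(s)-K(s)|\le k^{-3}$ for all pairs and all $|s|\le k$.*

*Proof.* For real $|t|\le w^{-1/2}$ and $0\le j\le d$, (3) and (4) give
$$\log\mathbb Ee^{tT_j}\le2|t|+Cd\mu^2t^2+\frac{\sigma^2t^2}{2m}\le C .$$
Thus $\|T_j\|_q\le Cq\sqrt w$ for all $q\ge1$.

Take $q=\lceil\log d\rceil\le2w$. By Hölder's inequality, every monomial in $T$ of degree at most $k$ has $L^q$ norm at most $(Ckq\sqrt w)^k$. By the Marcinkiewicz–Zygmund inequality, the error of its empirical mean has $L^q$ norm at most $C\sqrt{q/n}$ times this bound. Markov's inequality and a union bound show that, with the stated probability, all these errors are at most
$$\delta=(kw)^{C'k}/\sqrt n .$$
The same holds for the first two moments of $T_0$.

Now work with power series modulo terms of degree above $k$, under the submultiplicative norm $\|f\|=\sum_\alpha|f_\alpha|\rho^{\alpha_1+\alpha_2}$, where $\rho=c/\sqrt w$. For small $c$, the true moment series is within $\mathbb Ee^{\rho(|T_j|+|T_l|)}-1\le1/4$ of $1$. The empirical moment series is within $8\delta\le1/4$ of the true one.

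The logarithm is $2$-Lipschitz on the ball of radius $1/2$ about $1$. Hence $\|\widehat K-K\|\le16\delta$, and $|\widehat K(s)-K(s)|\le16\delta(k/\rho)^k$ for $|s|\le k$. Both claims follow when the constant in the sample size is large enough. $\blacksquare$

## V. Subtraction and Growth Methods

For each pair, both methods choose a polynomial $\widehat P$ and estimate $M$ by
$$\widehat M=[\exp(\widehat K-\widehat P)]_k .$$
They use this estimate at frequencies up to a bandwidth $S$.

**Subtraction method.** Take $\widehat P(s)=\frac{\hat v}2s^TU^TUs$ and $S=k/30$. This is the noise correction of [1], applied with the interference treated as noise of measured power.

**Growth method.** Take $k\ge256r^3$ and $S=2^{-8}\sqrt{k/r^3}$. Choose any real polynomial $\widehat P$, with terms of degrees $2,\dots,r$ only, for which
$$|\widehat M(s)|\le3e^{2|s|}\qquad\text{for all }|s|\le k/30. \tag{7}$$
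If there is none, take $\widehat P=0$.

The next lemma shows that (7) nearly determines the polynomial.

**Lemma 5.** *Let $k$ and $S$ be as in the Growth method. Let $B$ be analytic, with $B(0)=1$ and $|B(s)|\le2e^{2|s|}$ on $|s|\le k$. Let $D$ be a polynomial with terms of degrees $2,\dots,r$ only. If $\widehat M=[Be^D]_k$ satisfies (7), then*
$$|D(s)|\le1\quad\text{and}\quad|\widehat M(s)-B(s)e^{D(s)}|\le e^{-k}\qquad\text{for }|s|\le2S .$$

*Proof.* Put $\rho_0=k/(256r^2)$. We claim that $|D|\le k/(4r)$ on $|s|\le\rho_0$.

Suppose not. Then for some $\rho<\rho_0$, the maximum of $|D|$ on $|s|\le\rho$ equals $k/(4r)$. Let $s^0$ be a point where it is attained. On this polydisc, $|Be^D|\le2e^{k/(2r)}$. Apply (1) with $t=1-1/r$ to get
$$|Be^D-\widehat M|\le2re^{-k/(2r)}\le1\qquad\text{on }|s|\le t\rho .$$

For $\lambda\in\mathbb C$, set $B_0(\lambda)=B(\lambda s^0)$ and $D_0(\lambda)=D(\lambda s^0)=\sum_pc_p\lambda^p$. On the circle $|\lambda|=t$, condition (7) gives $|B_0e^{D_0}|\le4e^{2\rho}$. We also have $|B_0|\le4e^{2\rho}$ there. Consequently
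$$(\operatorname{Re}D_0)_+\le\log(4e^{2\rho})-\log|B_0| .$$
By Jensen's formula, the mean of $\log|B_0|$ on the circle is nonnegative. So the mean of $(\operatorname{Re}D_0)_+$ is at most $2+2\rho$.

Since $D_0(0)=0$, the mean of $|\operatorname{Re}D_0|$ is at most $4(1+\rho)$. The formula for Fourier coefficients then gives $|c_p|t^p\le8(1+\rho)$. As $t^{-r}\le4$,
$$\frac k{4r}=|D_0(1)|\le32r(1+\rho_0).$$
This implies $k\le256r^2$, a contradiction. The claim follows.

Because $D$ vanishes to second order at zero, the Schwarz lemma gives $|D(s)|\le\frac k{4r}(|s|/\rho_0)^2$ on $|s|\le\rho_0$. Since $r\ge4$, we have $2S\le\rho_0/30$, and this bound is at most $1$ for $|s|\le2S$. The second assertion follows from (1), with radius $\rho_0$ and $t=1/30$. $\blacksquare$

### A. Approximating the Probabilities

Fix a real, even, smooth function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$. For a rectangle $\mathcal R\subseteq[-2,2]^2$ with sides parallel to the axes, define
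$$\hat\nu_{jl}(\mathcal R)=\frac1{(2\pi)^2}\int_{\mathcal R}\int_{\mathbb R^2}e^{-i\omega\cdot u}\,\widehat M(i\omega)\,\chi(\omega_1/S)\chi(\omega_2/S)\,d\omega\,du .$$

**Lemma 6.** *Assume the conclusion of Lemma 4. Assume also the conclusion of Lemma 3(a) for the Growth method, or that of Lemma 3(b) for the Subtraction method. Then for all pairs and all such rectangles,*
$$\big|\hat\nu_{jl}(\mathcal R)-\Pr\big((x_j,x_l)\in\mathcal R\big)\big|\le C/S .$$

*Proof.* For the Growth method, put $B=Ae^{\widehat K-K}$ and $D=P-\widehat P$. For the Subtraction method, put $B=Ae^{\widehat K-K+P-\widehat P}$ and $D=0$, and note that $|P-\widehat P|\le2k^{-3}$ on $|s|\le k$. In both cases $\widehat M=[Be^D]_k$, $B(0)=1$, and
$$|B(s)-M(s)|\le Ck^{-3}\Lambda(s)\qquad\text{for }|s|\le k. \tag{8}$$

In particular, $|B(s)|\le2e^{2|s|}$. By (1), $|B-[B]_k|\le e^{-k}$ on $|s|\le k/30$. For the Growth method, this shows that $\widehat P=P$ satisfies (7). Hence the chosen $\widehat P$ satisfies (7) too, and Lemma 5 applies.

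For both methods we conclude that $|D|\le1$ on $|s|\le2S$, and that
$$|\widehat M(i\omega)-M(i\omega)e^{D(i\omega)}|\le Ck^{-3}\qquad\text{for }\omega\in[-S,S]^2 .$$

Let $\mathcal K$ be the inverse Fourier transform of $e^{D(i\omega)}\chi(\omega_1/S)\chi(\omega_2/S)$. Then
$$\hat\nu_{jl}(\mathcal R)=\int\Pr\big((x_j,x_l)+u\in\mathcal R\big)\,\mathcal K(u)\,du+O(S^2k^{-3}),$$
and $S^2k^{-3}\le1/S$.

Since $D(0)=0$, we have $\int\mathcal K=1$. By Cauchy's estimate, the derivatives of $e^{D(iS\omega)}\chi(\omega_1)\chi(\omega_2)$ up to order four are bounded by a constant. Therefore $|\mathcal K(u)|\le CS^2(1+S|u|)^{-4}$, which gives $\int|u|\,|\mathcal K(u)|\,du\le C/S$. Finally, by Assumption 1, shifting a rectangle by $u$ changes its probability by at most $4L|u|$. $\blacksquare$

### B. Signs at the Receiver

For $t\in[-1,1]$, put $\widehat F_j(t)=\hat\nu_{jl}([-2,t]\times[-2,2])$, using any fixed $l\ne j$. Extend $\widehat F_j$ by $0$ on the left and by $1$ on the right. Let $\hat t_j\in[-1,1]$ minimize $|\widehat F_j-1/2|$.

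The signs of $z_j$ and $z_l$ agree with probability $\beta_{jl}=\frac12+\frac1\pi\arcsin Q_{jl}$. Following [1], we invert this relation:
$$\hat\beta_{jl}=2\hat\nu_{jl}\big([-2,\hat t_j]\times[-2,\hat t_l]\big),\qquad\widehat Q_{jl}=-\cos(\pi\hat\beta_{jl}),\qquad\widehat Q_{jj}=1 .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. In each of the following cases, with probability at least $1-1/d$ over $H$ and the samples,*
$$\max_j\|\widehat F_j-F_j\|_\infty\le\varepsilon\qquad\text{and}\qquad\max_{j,l}|\widehat Q_{jl}-Q_{jl}|\le\varepsilon .$$

*(a) The Growth method is used with $k=\lceil C_1r^3/\varepsilon^2\rceil$, and*
$$m\ge C\varepsilon^{-20}\log^{30}d,\qquad n\ge(d+\sigma^2)^{Cr^3/\varepsilon^2}.$$

*(b) The Subtraction method is used with $k=\lceil C_1/\varepsilon\rceil$, and*
$$m\ge C\varepsilon^{-5}\sqrt d\log d,\qquad n\ge(w/\varepsilon)^{C/\varepsilon}.$$

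*The constants $C_1$ and $C$ depend only on $\kappa$ and $L$.*

*Proof.* Choose $C_1$ large, and then $C$ large. In case (a), condition (5) follows from $r\le\log d$. In case (b), we have $m\ge k^5\sqrt d\log d$, and together with $m\le d$ this gives (5). In both cases $n$ meets the requirement of Lemma 4.

Thus, with probability at least $1-3d^{-3}$, Lemma 6 holds with an error $\varepsilon_1\le\varepsilon/(10\pi)$. This proves the bound on the marginals. It also gives $|F_j(\hat t_j)-1/2|\le2\varepsilon_1$.

Almost surely, $x_j\le\hat t_j$ exactly when $\Phi(z_j)\le F_j(\hat t_j)$. So the true probability of the rectangle in $\hat\beta_{jl}$ is within $4\varepsilon_1$ of $\Pr(z_j\le0,z_l\le0)=\beta_{jl}/2$. Hence $|\hat\beta_{jl}-\beta_{jl}|\le10\varepsilon_1$. Since the cosine is $1$-Lipschitz, $|\widehat Q_{jl}-Q_{jl}|\le\varepsilon$. $\blacksquare$

Theorem 1 answers the question of [2]. Indeed, put $\hat g_j=\Phi^{-1}\circ\widehat F_j$. At every point where $\alpha\le F_j(t)\le1-\alpha$ with $\alpha\ge2\varepsilon$, the mean value theorem gives
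$$|\hat g_j(t)-g_j(t)|\le C\varepsilon/\alpha .$$

To recover the graph, we insert $\widehat Q$ into the CLIME estimator [18].

**Corollary 1.** *Suppose that the graph has degree at most $\Delta$, and that $|\Theta_{jl}|\ge\theta_{\min}$ on every edge, where $\theta_{\min}\le1$. Under the conditions of Theorem 1 with $\varepsilon=\theta_{\min}/(5\kappa^2(\Delta+1))$, the graph and the signs of its edges are recovered with probability at least $1-1/d$.*

*Proof.* Every column $\theta_j$ of $\Theta$ has $\ell_1$ norm at most $b=\kappa\sqrt{\Delta+1}$. Let $\hat\theta_j$ minimize $\|\theta\|_1$ subject to $\|\widehat Q\theta-e_j\|_\infty\le\varepsilon b$.

The true column is feasible, so $\|\hat\theta_j\|_1\le b$ and $\|Q\hat\theta_j-e_j\|_\infty\le2\varepsilon b$. Multiplying by $\Theta$ gives $\|\hat\theta_j-\theta_j\|_\infty\le2\varepsilon b^2<\theta_{\min}/2$. It remains to threshold at $\theta_{\min}/2$. $\blacksquare$

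**Remark 1.** Fix $\Delta$ and $\theta_{\min}$, and let $\sigma^2\le d$. The graph is then recovered in each of three regimes:

- any constant fraction of $d$ sensors, with polylogarithmically many samples;
- $d^\gamma$ sensors, for any fixed $\gamma>0$, with polynomially many samples;
- polylogarithmically many sensors, with quasi-polynomially many samples.

**Remark 2.** Part (a) uses $H$ only through (4). It therefore holds for every fixed matrix that satisfies (4).

## VI. Lower Bounds

We now show that both powers of $1/\varepsilon$ in Theorem 1 are necessary, even for independent variables and without noise. In this section, $H$ may be any random matrix with exchangeable columns, and all constants are absolute. We assume that $d/m$ exceeds a large constant.

Let $\Pi$ be the orthogonal projector onto the row space of $H$, and put
$$J=\{l:\Pi_{ll}\le10m/d\}.$$
Since $\operatorname{tr}\Pi\le m$, we have $|J|\ge0.9d$. By exchangeability, $\Pr(1\in J)\ge0.9$.

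The density $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$ has Fisher information $\pi^2$. By the Cauchy–Schwarz inequality, any product $q^\otimes$ of copies of $q$ satisfies
$$\|\partial_{\mathbf a}q^\otimes\|_{L^1}\le\pi\|\mathbf a\|_2 \tag{9}$$
for every direction $\mathbf a$.

For an integer $k\ge3$, define a masking vector $\mathbf N$ with independent entries. We set $N_1=0$. Every other entry is $1/(8k)$ times a sum of $k$ independent variables with density $q$. Thus $|N_l|\le1/8$.

**Lemma 7.** *Fix $H$ with $1\in J$, and let $l\in J$. Let $Y,Y'$ be scalar variables, independent of $\mathbf N$, with equal moments up to order $k-1$ and with $\mathbb E|Y|^k,\mathbb E|Y'|^k\le1$. Then*
$$\mathrm{TV}(H\mathbf N+\mathbf h_lY,\ H\mathbf N+\mathbf h_lY')\le(m/d)^{k/4}.$$

*Proof.* Put
$$\mathbf a=\Pi e_l-\frac{\Pi_{1l}}{1-\Pi_{11}}(I-\Pi)e_1 .$$
Then $H\mathbf a=\mathbf h_l$ and $a_1=0$. Since $\Pi_{1l}^2\le\Pi_{11}\Pi_{ll}$, we also have $\|\mathbf a\|_2^2\le2\Pi_{ll}\le20m/d$. It suffices to compare $\mathbf N+\mathbf aY$ with $\mathbf N+\mathbf aY'$ on the last $d-1$ coordinates.

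There the density $p$ of $\mathbf N$ is a $k$-fold convolution. Placing one derivative on each factor and using (9) gives $\|\partial_{\mathbf a}^kp\|_{L^1}\le(8\pi k\|\mathbf a\|_2)^k$.

Expand $p(\cdot-t\mathbf a)$ in $t$ to order $k-1$. The remainder has $L^1$ norm at most $|t|^k(8\pi e\|\mathbf a\|_2)^k$. The polynomial part has the same average under $Y$ and $Y'$. Hence the distance is at most $(Cm/d)^{k/2}\le(m/d)^{k/4}$. $\blacksquare$

**Theorem 2.** *Let $d\ge Cm$, $0<\varepsilon\le c$ and $\sigma\ge0$. Suppose that an estimator satisfies $\max_j\|\widehat F_j-F_j\|_\infty\le\varepsilon$ with probability at least $0.9$, over $H$ and the samples, for every model with $Q=I$ that obeys Assumption 1.*

*(a) Then $n\ge(d/m)^{c/\varepsilon}$.*

*(b) If $m\le\sqrt d+1$, then $n\ge d^{c/\varepsilon^2}$.*

*Proof.* Let $V_1,\dots,V_d$ be independent and uniform on $[-\frac34,-\frac14]\cup[\frac14,\frac34]$.

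(a) Take $k=\lfloor1/(10\varepsilon)\rfloor$ and $x_l=V_l+N_l$ for $l\ne1$. Give $x_1$ one of the two densities $\frac12\pm\frac14f$ on $[-1,1]$, where
$$f(\cos\vartheta)=\sin((k+1)\vartheta),\qquad0\le\vartheta\le\pi.$$
By the orthogonality of Chebyshev polynomials of the second kind, $f$ is orthogonal to all polynomials of degree below $k$. So both models obey Assumption 1, and their moments agree up to order $k-1$.

Consider an interval between consecutive zeros of $f$ that contains the origin. There $\sin\vartheta\ge1/2$, so the two masses of the interval differ by at least $1/(2(k+1))$. The two distribution functions therefore differ somewhere by at least $1/(4(k+1))>2\varepsilon$.

The estimator distinguishes the two models, so the joint laws of $H$ and the samples have total variation distance at least $0.8$. By Lemma 7, this distance is at most $0.1+n(m/d)^{k/4}$. Part (a) follows.

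(b) Take $k=\lfloor c_1/\varepsilon^2\rfloor$ with $c_1$ small, and put $\tau=1/(24\sqrt k)$. Let $\Gamma_1,\dots,\Gamma_d$ be independent, each with the $k$-point Gauss–Hermite quadrature law. This law is supported in $[-2\sqrt k,2\sqrt k]$ and shares its first $2k-1$ moments with $\mathcal N(0,1)$. Its second and fourth moments give $\mathbb E|\Gamma_1|\ge1/\sqrt3$.

Draw parameters $\alpha_1,\dots,\alpha_d$ once, independently of each other and of $H$, with density $q(\cdot-1)$ on $[0,2]$. Given them, use the model
$$x_l=V_l+N_l+\tau\sqrt{\alpha_l}\,\Gamma_l .$$
The last term is bounded by $1/8$, so Assumption 1 holds. Moreover,
$$F_1(1/4)=\tfrac12+\tfrac12\tau\sqrt{\alpha_1}\,\mathbb E|\Gamma_1| .$$
The assumed estimator thus yields an estimate of $\alpha_1$ whose error is at most $C\sqrt k\,\varepsilon<0.01$ with probability at least $0.9$.

Define the subspace
$$\mathcal Z=\Big\{\boldsymbol\delta\in\mathbb R^d:\ \delta_l=0\text{ for }l\notin J,\quad\sum_l\delta_l\mathbf h_l\mathbf h_l^T=0\Big\}.$$
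Its dimension is at least $0.9d-m(m+1)/2\ge d/3$. Let $\Pi'$ be the orthogonal projector onto $\mathcal Z$. Exchangeability gives $\mathbb E\Pi'_{11}\ge1/3$, and hence $\Pr(\Pi'_{11}\ge1/9)\ge1/4$.

Fix $H$ in this event. Then $1\in J$, and the vector $\boldsymbol\delta=\Pi'e_1/\Pi'_{11}$ lies in $\mathcal Z$, with $\delta_1=1$ and $\|\boldsymbol\delta\|_2\le3$.

Replace the variables $\Gamma_l$, $l\in J$, by standard Gaussians, one at a time. By Lemma 7, this changes the law of the $n$ samples by at most $nd(m/d)^{k/4}$ in total variation. After the replacement, that law depends on $\boldsymbol\alpha$ only through $\sum_{l\in J}\alpha_l\mathbf h_l\mathbf h_l^T$ and $(\alpha_l)_{l\notin J}$. Neither changes when $\boldsymbol\alpha$ is shifted by $0.02\,\boldsymbol\delta$.

By (9), this shift changes the prior by at most $0.03\pi<0.1$ in total variation. So in the modified experiment, for any estimate $\hat\alpha_1$, the disjoint events
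$$\{|\hat\alpha_1-\alpha_1|<0.01\}\qquad\text{and}\qquad\{|\hat\alpha_1-\alpha_1-0.02|<0.01\}$$
have probabilities within $0.1$ of each other. The first therefore has probability at most $0.55$.

Returning to the original experiment and averaging over $H$, we obtain
$$0.1\ge\tfrac14\big(0.45-nd(m/d)^{k/4}\big).$$
Since $m/d\le d^{-1/3}$, this gives $n\ge d^{k/12-1}/20$. Part (b) follows. $\blacksquare$

**Corollary 2.** *Fix $0<\gamma<1$. Let $H$ be Gaussian with $m=\lceil d^\gamma\rceil$, and let $\sigma^2\le d$. Let $n^*(\varepsilon)$ be the least sample size at which all marginals can be estimated to uniform accuracy $\varepsilon$, with probability $0.9$, for every model obeying Assumptions 1 and 2. For large $d$ and $d^{-c}\le\varepsilon\le c$,*
$$n^*(\varepsilon)=\begin{cases}d^{\Theta(1/\varepsilon)},&1/2<\gamma<1,\\[2pt] d^{\Theta(1/\varepsilon^2)},&0<\gamma\le1/2.\end{cases}$$
*Here the constants depend only on $\gamma$, $\kappa$ and $L$.*

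*Proof.* For $\gamma>1/2$, combine Theorem 1(b) with Theorem 2(a). For $\gamma\le1/2$, combine Theorem 1(a), in which $r\le\lceil4/\gamma\rceil$, with Theorem 2(b). $\blacksquare$

**Remark 3.** Any fixed matrix acquires exchangeable columns when its columns are randomly permuted, and the model class is invariant under permutations. So Theorem 2 also holds for every fixed sensing matrix.

**Remark 4.** Bounded support cannot simply be dropped when $m(m+1)/2<d$. In that case $\sum_l\delta_l\mathbf h_l\mathbf h_l^T=0$ for some $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_\infty=1$. Independent Gaussian variables with variances $2+\delta_l$ then give the same observations as those with variances $2-\delta_l$.

## VII. Conclusion

The centered marginals, the transforms and the graph of a bounded nonparanormal model can be learned with far fewer sensors than variables. The threshold $m=\sqrt d$ is a barrier for second-moment methods. For this model it only changes the cost of estimating the marginals, from $d^{\Theta(1/\varepsilon)}$ to $d^{\Theta(1/\varepsilon^2)}$ samples.

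Two questions remain. Our guarantees require $\varepsilon$ to exceed a negative power of $m$, so they do not decide exact identifiability for fixed $d$ and $m$. Also, the lower bounds concern the marginals, and the graph alone may need fewer samples.
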